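# Tight Tradeoffs between Sample Size and Approximation Ratio for Finding Quasi-Identifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Motwani and Xu showed how to find, from a sample of a table with $n$ tuples, a set of attributes that takes at least $(1-\epsilon)n$ distinct values. For fixed $\epsilon$ and few attributes, they read about $\sqrt n$ tuples, and their output is at most about $\ln n$ times as large as the minimum key. We determine how far this ratio can be improved by an algorithm that reads only part of the table.

Fix $\epsilon\in(0,1)$ and $\alpha\in(1/2,1)$, require failure probability at most $1/n$, and let the number of attributes be at most a small power of $n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in polynomial time from $n^\alpha$ tuples has leading term exactly $(1-\alpha)\ln n$. At the sample size of Motwani and Xu, their coefficient of $\ln n$ can be halved, and no further. The obstacle is the combination of limited time and limited data: the same sample gives ratio 1 in exponential time, and the whole table gives ratio $O(\log\log n)$ in polynomial time. For constant failure probability we still rule out ratio $o(\log n)$, assuming that juntas cannot be learned in fixed polynomial time.

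## 1. INTRODUCTION

A few attributes of a table often suffice to tell most of its records apart. Such a set of attributes is a *quasi-identifier*. Small quasi-identifiers measure how cheaply published data can be linked to individuals, and they serve as approximate keys in data cleaning. For a large table, one would like to find them from a sample.

Motwani and Xu [13] proposed to sample $k$ tuples and compute a key of the sample greedily. For fixed error parameters and $m$ attributes, $k=O(\sqrt{mn})$ suffices, and the result has size at most $1+2\ln k$ times that of the minimum key. It is natural to ask whether this ratio is necessary, and what a larger sample would buy.

The hardness of Set Cover does not answer these questions directly. The algorithm may leave $\epsilon n$ tuples unresolved while competing against an exact key. With the whole table in hand, this slack is enough to get far below $\ln n$. Any logarithmic lower bound must therefore use the fact that most tuples are never seen.

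We prove such a bound, with the optimal constant. A sample may show many kinds of collisions without showing which kind affects many tuples. We construct tables with nearly $n/(\epsilon k)$ kinds of collisions. As far as $k$ tuples can reveal, any one kind might account for more than $\epsilon n$ duplicates. A reliable algorithm must then resolve every kind, and in doing so it solves an arbitrary set cover instance with that many elements.

### 1.1 Definitions and Overview of Results

A table has $n\ge2$ tuples and $m$ attributes. A set $I$ of attributes divides the tuples into *classes* of tuples that agree on $I$. We call $I$ a *$\beta$-distinct quasi-identifier* if there are at least $\beta n$ classes, and a *key* if there are $n$. We consider tables that have a key, and write $I^*$ for a smallest one. The symbol $\log$ denotes the logarithm to base 2.

> *$(\epsilon,\delta)$-Distinct Minimum Key Problem* [13]. An algorithm has *ratio* $\rho$ if, on every table, with probability at least $1-\delta$ it outputs a $(1-\epsilon)$-distinct quasi-identifier of size at most $\rho|I^*|$.

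An algorithm *reads $k$ tuples* if it accesses the table through at most $k$ requests for a tuple by its index. The requests may be adaptive. Polynomial time means polynomial in $n$ and $m$.

Table 1 shows the source of the difficulty. Both attribute sets leave 45 pairs of tuples unseparated, so a random pair cannot tell them apart. Yet one creates five times as many duplicates as the other. Our construction extends this effect from pairs to the entire sample.

| classes of 90 tuples | unseparated pairs | distinct ratio |
|---|---|---|
| 45 of size 2 | 45 | 0.5 |
| one of size 10, and 80 of size 1 | 45 | 0.9 |

*Table 1: Equal numbers of collisions can hide different distinct ratios.*

Our results are the following.

1. A greedy algorithm with an early stopping rule has ratio $\ln\frac{n}{\epsilon k}+\ln\ln n+O(1)$ whenever $8\sqrt{(n/\epsilon)\ln(2^{m+1}/\delta)}\le k\le n$. (Section 2)

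2. Our main result is that the term $\ln\frac{n}{\epsilon k}$ is optimal. For $k=n^\alpha$ with $1/2<\alpha<1$, fixed $\epsilon$, and $\delta=1/n$, improving it by any constant factor in polynomial time implies $\mathrm{NP}\subseteq\mathrm{BPP}$. The general theorem also allows $\epsilon$ to shrink with $n$. It extends to $k=n/(\log n)^{\omega(1)}$ if SAT has no randomized subexponential algorithm. (Section 3)

3. Motwani and Xu were unable to give a sampling algorithm that competes with the smallest $\beta$-distinct quasi-identifier, in place of the smallest key. Our construction shows unconditionally that $n^\alpha$ tuples allow only the trivial ratio $\Theta(m)$, for fixed error parameters and $m=o(n^{1-\alpha}/\log^2n)$. (Section 3.4)

4. For fixed $\alpha,\epsilon,\delta\in(0,1)$, a polynomial-time algorithm with ratio $o(\log n)$ that reads $n^\alpha$ tuples would learn juntas in fixed polynomial time. (Section 4)

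## 2. FINDING QUASI-IDENTIFIERS FROM A SAMPLE

We first give the upper bound that the later sections match. The greedy rule is a variant of the information content heuristic [1], with the usual analysis for submodular covering [19]. The dependence on $k$ comes from stopping while the sample still has many collisions.

For a sample table $\tilde T$ and an attribute set $I$, let
$$\Phi(I)=\sum_C|C|\log|C|,$$
where $C$ ranges over the classes of $I$ in $\tilde T$. The *Early Stopping Algorithm* is as follows.

1. Select each index independently with probability $k/(2n)$. If more than $k$ are selected, give up. Otherwise read the selected tuples into $\tilde T$.
2. Set $\tau=\epsilon k^2/(8n)$ and $I=\emptyset$.
3. While $\Phi(I)\ge\tau$, add to $I$ the attribute that decreases $\Phi$ the most. Output $I$.

**LEMMA 1.** *For every $I$, some attribute $j$ satisfies $\Phi(I\cup\{j\})\le(1-1/|I^*|)\,\Phi(I)$.*

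PROOF. We may assume that $\tilde T$ is nonempty. Let $X$ be a uniformly random tuple of $\tilde T$, and let $H$ denote Shannon entropy. Then $\Phi(I)=|\tilde T|\,H(X\mid X_I)$. Since $I^*$ is a key,
$$\Phi(I)=|\tilde T|\,H(X_{I^*}\mid X_I)\le\sum_{j\in I^*}|\tilde T|\,H(X_j\mid X_I)=\sum_{j\in I^*}\big(\Phi(I)-\Phi(I\cup\{j\})\big).$$
Take the largest term. □

**LEMMA 2.** *If $I$ is not $(1-\epsilon)$-distinct in the input table, then the selected tuples satisfy $\Phi(I)<\tau$ with probability at most $e^{-\tau/8}$.*

PROOF. A class of size $c$ contains $\lfloor c/2\rfloor\ge(c-1)/2$ disjoint pairs. So the input has at least $\epsilon n/2$ disjoint pairs that agree on $I$. The number $Y$ of these pairs with both members selected is binomial, with mean at least $\tau$. We have $\Phi(I)\ge2Y$, and the Chernoff bound gives $\Pr[Y<\tau/2]\le e^{-\tau/8}$. □

**THEOREM 3.** *Let $8\sqrt{(n/\epsilon)\ln(2^{m+1}/\delta)}\le k\le n$. The Early Stopping Algorithm reads $k$ tuples, runs in polynomial time, and has ratio*
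$$1+\ln\frac{8n\log n}{\epsilon k}.$$
*With $2^m\,\mathrm{poly}(n,m)$ time, the same sample gives ratio 1.*

PROOF. Step 1 gives up with probability at most $e^{-k/6}\le\delta/2$. By Lemma 2 and a union bound, except with probability $2^me^{-\tau/8}\le\delta/2$, every $I$ with $\Phi(I)<\tau$ is $(1-\epsilon)$-distinct.

Initially $\Phi\le k\log n$. By Lemma 1, the loop ends within $\lceil|I^*|\ln(k\log n/\tau)\rceil$ steps, which gives the stated ratio. For the last claim, search for a smallest $I$ with $\Phi(I)<\tau$, and note that $\Phi(I^*)=0$. □

## 3. A MATCHING LOWER BOUND

From a set cover instance with $N$ elements we build random tables $T_0,T_1,\dots,T_N$. A correct answer for $T_u$ must cover element $u$ (Section 3.1). An algorithm that reads $k$ tuples cannot tell $T_u$ from $T_0$ (Section 3.2). Its answer for $T_0$ therefore covers every element (Section 3.3).

Throughout this section $\epsilon_0\in(0,1)$ is a fixed rational number, $n$ is sufficiently large in terms of $\epsilon_0$, and
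$$\epsilon\le\epsilon_0,\qquad \sqrt{n/\epsilon}\le k\le n/\log n. \tag{1}$$
In particular, $\epsilon n\ge(n/k)^2\ge\log^2n$.

### 3.1 The Tables

Put $\theta=(1-\epsilon_0)/6$ and $c=\theta^2\epsilon_0/4096$. Let $S_1,\dots,S_m$ be subsets whose union is $[N]$, where
$$1\le N\le\frac{c\,n}{\epsilon k\log^2n}. \tag{2}$$
Define
$$w=\frac{\epsilon n}{\epsilon_0},\qquad r=\lceil3\log n\rceil,\qquad s=\frac{n}{16kr^2}.$$
For $i=-r,\dots,r$, define
$$x_i=\frac1\theta+si^2,\qquad \mu_i=\frac{w}{\theta x_i^2}\binom{2r}{r+i}\Big/\binom{2r}{r}.$$
We will throw tuples into weighted bins. Here $x_i$ is the weight of a bin of *index* $i$, and $\mu_i$ is the expected number of such bins of one type.

We have $\mu_0=\theta w$ and $\mu_0x_0=w\le n$. The other indices carry little weight:
$$b:=\sum_{i\ne0}\mu_ix_i\le\frac{w}{\theta s}\sum_{i\neq0}\frac1{i^2}\le\frac{64\,\epsilon kr^2}{\theta\epsilon_0},\qquad\text{so}\qquad Nb\le\frac{\theta n}{4}. \tag{3}$$
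The last step uses (2) and $r\le4\log n$. Since $n/k\ge\log n$, every $x_i$ is at most $\bar x:=n/(8k)$.

For $u\in\{0,1,\dots,N\}$, the table $T_u$ is generated as follows.

1. For each $v\in[N]\setminus\{u\}$ and each **odd** $i$, create $\mathrm{Poisson}(\mu_i)$ bins of *type* $v$ and index $i$. If $u\ne0$, also create, for each **even** $i$, $\mathrm{Poisson}(\mu_i)$ bins of type $u$ and index $i$. All these numbers are independent.
2. Add a *background* of weight $n-w$ if $u\ne0$, and of weight $n-w+\sum_i(-1)^i\mu_ix_i$ if $u=0$. The latter is at least $n-b\ge n/2$. Let $W$ be the total weight of the bins and the background.
3. Throw each of $n$ tuples independently into a bin or the background, with probability proportional to weight. (If $W=0$, use the background.)
4. Two different tuples agree on attribute $j$ exactly when they lie in a common bin whose type is not in $S_j$. For each attribute independently, name its classes by a uniformly random injection into $[n]$. These names are the entries of the table.

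We identify attribute $j$ with the subset $S_j$.

**LEMMA 4.** *Every set cover is a key of every $T_u$. For $u\ne0$, with probability $1-n^{-\omega(1)}$, we have $W\ge n/2$ and every $(1-\epsilon)$-distinct quasi-identifier of $T_u$ covers $u$.*

PROOF. Two tuples in a common bin of type $v$ differ on each attribute that covers $v$. Any other two tuples differ on all attributes. This proves the first claim.

Let $u\ne0$. Let $Z$ be the number of bins of index 0, all of which have type $u$. Let $B$ be the total weight of the other bins. The variable $Z$ is Poisson with mean $\theta w$, so except with probability $e^{-\Omega(w)}$,
$$(1-\theta)w\le Zx_0\le(1+\theta)w.$$
By (3), $\mathrm E[B]\le\theta n/4$. The Poisson moment generating function and the inequality $e^y-1\le2y$ on $[0,1]$ give $\mathrm E[e^{B/\bar x}]\le e^{2\mathrm E[B]/\bar x}$. Hence
$$\Pr[B>\theta n]\le e^{-\theta n/(2\bar x)}=e^{-4\theta k}.$$
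Outside these two events, $W=n-w+Zx_0+B$ lies between $(1-\theta)n$ and $(1+2\theta)n$.

Fix such a choice of bins. The number of tuples in bins of index 0 is binomial with mean $nZx_0/W\ge(1-3\theta)w$. It is at least $(1-4\theta)w$ except with probability $e^{-\Omega(w)}$. If $I$ does not cover $u$, these tuples form at most $Z<2\theta w$ classes. The total number of classes of $I$ is then less than
$$n-(1-6\theta)w=n-\epsilon n.$$
Since $w\ge\log^2n$ and $k\ge\sqrt n$, all the exceptional probabilities are $n^{-\omega(1)}$. □

### 3.2 The Tables Look Alike

The weights were chosen so that the odd and even indices have the same moments from the second onward. Their first moments differ, but a first moment shows up only in tuples that collide with nothing, and such tuples reveal no type. Write
$$D_h=\sum_{i=-r}^r(-1)^i\mu_ix_i^h .$$

**LEMMA 5.** *$D_h=0$ for $2\le h\le r+1$, and $|D_h|\le n\bar x^h$ for all $h\geq 0$.*

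PROOF. Up to a factor independent of $i$, $D_h$ equals $\sum_i(-1)^i\binom{2r}{r+i}x_i^{h-2}$. This is a finite difference of order $2r$. For $2\le h\le r+1$ it is applied to a polynomial in $i$ of degree at most $2r-2$, so it vanishes. The second claim follows from $\sum_i\mu_i\le\theta(w+b)\le n$. □

**LEMMA 6.** *For any algorithm that reads $k$ tuples and any $u\in[N]$, the output distributions on $T_0$ and $T_u$ have total variation distance at most $2n^{-2}$.*

PROOF. The distribution of each table is invariant under permutations of its tuples. We may therefore answer the $i$th new request with the $i$th tuple. It suffices to compare the first $k$ tuples of the two tables.

Extend the throws of Step 3 to an infinite sequence. Put $p=4k/n$, and consider the first $P$ throws, where $P$ is Poisson with mean $pW$. Given the bins, a bin of weight $x$ receives $\mathrm{Poisson}(px)$ of these tuples, independently of the others. The same holds for the background.

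For $t\ge2$, let $F_{v,t}$ count the bins of type $v$ that receive exactly $t$ tuples. Let $F_1$ count the tuples that are in the background or alone in their bin. Call this list of counts the *profile*.

Given a profile with $P\ge k$, the first $k$ tuples of the table have a distribution that does not depend on $u$. Indeed, we can generate them by forming groups with the recorded sizes and types, ordering the $P$ tuples at random, keeping the first $k$, and applying Step 4. In both tables $W\ge n/2$ with probability $1-n^{-\omega(1)}$, and in that case $\Pr[P<k]\le e^{-k/4}$. It remains to show that the two profiles have distance at most $n^{-2}$.

The numbers of bins are Poisson. By Poisson splitting, the entries of the profile are therefore independent Poisson variables. Since $\mathrm{Poisson}(\lambda)$ and $\mathrm{Poisson}(\lambda')$ have distance at most $|\lambda-\lambda'|$, it suffices to add up the differences of the means. For $t\ge1$, let
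$$\Delta_t=\sum_i(-1)^i\mu_i\,e^{-px_i}\frac{(px_i)^t}{t!}=\sum_{h\ge t}(-1)^{h-t}\binom ht\frac{p^hD_h}{h!}.$$
In passing from $T_0$ to $T_u$:

- the mean of $F_{v,t}$ is unchanged for $v\ne u$;
- the mean of $F_{u,t}$ changes by $\Delta_t$;
- the mean of $F_1$ changes by $\Delta_1-pD_1$, because the background loses weight $D_1$.

Thus the term $h=1$ cancels. By Lemma 5, the terms $2\le h\le r+1$ vanish. Since $2p\bar x=1$, the absolute changes sum to at most
$$\sum_{h\ge r+2}\frac{(2p)^h|D_h|}{h!}\le n\sum_{h\ge r+2}\frac1{h!}\le n2^{-r}\le n^{-2}.\qquad\square$$

### 3.3 Hardness Result

The reduction now follows, with no complexity assumption.

**THEOREM 7.** *Assume (1) and (2). Suppose that an algorithm for $(\epsilon,\delta)$-Distinct Minimum Key reads $k$ tuples and has ratio $\rho$ on tables with $n$ tuples and $m$ attributes. With probability at least $1-N(\delta+3n^{-2})$, its output on $T_0$ is a set cover of size at most $\rho$ times the minimum.*

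PROOF. Let $K$ be the minimum size of a set cover. Let $E_u$ be the event that the output covers $u$ and has size at most $\rho K$. By Lemma 4, $E_u$ has probability at least $1-\delta-n^{-2}$ on $T_u$. By Lemma 6, it has probability at least $1-\delta-3n^{-2}$ on $T_0$. Take a union bound over $u\in[N]$. □

Sampling is of interest when $m$ is much smaller than $n$, so we need hard set cover instances with few subsets. The standard reduction [10, 7, 11, 6] provides them. The appendix derives the exact form we use.

**LEMMA 8.** *For every fixed $\eta\in(0,1)$, there is a randomized polynomial-time map from a formula to an integer $K$ and a set cover instance with $N$ elements and at most $N^\eta$ subsets, with the following properties. If the formula is satisfiable, some cover has size at most $K$. Otherwise, with probability at least $0.9$, no cover has size at most $(1-\eta)K\ln N$.*

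**THEOREM 9.** *Let $k,\epsilon,\delta$ be functions of $n$, computable in time $\mathrm{poly}(n)$, that satisfy (1). Put*
$$R(n)=\min\Big\{\frac n{\epsilon k},\ \frac1\delta\Big\},$$
*and assume that $R(n+1)\le2R(n)$ for large $n$. Fix $\gamma\in(0,1)$. Suppose that a polynomial-time algorithm for $(\epsilon,\delta)$-Distinct Minimum Key reads $k$ tuples and has ratio $(1-\gamma)\ln R$ on tables with at most $R^\gamma$ attributes.*

*(a) If $R=n^{\Omega(1)}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) If $R=(\log n)^{\omega(1)}$, then satisfiability of formulas of length $L$ can be decided in randomized time $2^{L^{o(1)}}$.*

PROOF. We may take $\gamma$ rational. Apply Lemma 8 with $\eta=\gamma/3$. By padding the formula, we may assume that $N$ is large. Let $n$ be the least integer with $R(n)\ge N^{1+\eta}$. Then $R\le2N^{1+\eta}$, and (1) gives $R\le k\le n$.

In both cases $\log^2n=R^{o(1)}=N^{o(1)}$, so (2) holds. The number of subsets is at most $N^\eta\le R^\gamma$. Moreover,
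$$(1-\gamma)\ln R\le(1-\eta)\ln N\qquad\text{and}\qquad N(\delta+3n^{-2})\le4N/R=o(1).$$

The table $T_0$ is defined by polynomially many Poisson variables with rational means at most $n$. So it can be generated, to within distance $o(1)$, in time $\mathrm{poly}(n)$. Run the algorithm on it for its allotted time. Accept if the output is a set cover of size at most $(1-\eta)K\ln N$.

By Theorem 7, a satisfiable formula is accepted with probability $1-o(1)$. An unsatisfiable formula is accepted with probability at most $0.1$. Finally, $n=N^{O(1)}$ in case (a), and $n=2^{N^{o(1)}}$ in case (b). □

**COROLLARY 10.** *Fix $\epsilon\in(0,1)$, let $\delta=1/n$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) Fix $1/2<\alpha<1$ and $0<\gamma<2\alpha-1$, and consider tables with $m\le n^\gamma$. In polynomial time and with $n^\alpha$ tuples, ratio $(1-\alpha+o(1))\ln n$ is achievable. Ratio $a\ln n$ is not achievable for any constant $a<1-\alpha$.*

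*(b) In polynomial time and with $O(\sqrt{n(m+\log n)})$ tuples, ratio $(\frac12+o(1))\ln n$ is achievable for $m=o(n)$. Ratio $a\ln n$ is not achievable for any constant $a<\frac12$, even for $m\le n^\gamma$ with any fixed $\gamma>0$.*

PROOF. The upper bounds follow from Theorem 3. For the lower bound in (a), apply Theorem 9 with $R=\Theta(n^{1-\alpha})$ and a sufficiently small value of its parameter $\gamma$. For (b), take $\gamma$ small. On tables with $m\le n^\gamma$ the algorithm reads at most $n^{1/2+\gamma}$ tuples, so (a) applies with $\alpha=1/2+\gamma$. □

### 3.4 Minimum β-Distinct Quasi-identifier

Section 2.5 of [13] approximates the smallest quasi-identifier with a prescribed separation ratio, and leaves the corresponding problem for distinct ratios without an algorithm. Our tables show that sampling cannot solve it, even when the output may have a much lower distinct ratio than the benchmark.

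**THEOREM 11.** *Fix $\alpha\in(1/2,1)$ and $\beta,\beta',\delta\in(0,1)$, and let $m=o(n^{1-\alpha}/\log^2n)$. Suppose that an algorithm, with any running time, reads $n^\alpha$ tuples. Suppose also that, with probability at least $1-\delta$, it outputs a $\beta'$-distinct quasi-identifier at most $\rho$ times as large as the smallest $\beta$-distinct one. Then $\rho\ge(1-\delta-o(1))m$.*

PROOF. Use $\epsilon=1-\beta'$, $N=m$ and $S_j=\{j\}$. In $T_u$, attribute $u$ gives a unique value to every tuple outside the bins of the other types. By (3), those bins have expected total weight at most $mb=o(n)$. Since $W\ge n/2$ with probability $1-o(1)$, Markov's inequality shows that $\{u\}$ is $\beta$-distinct with probability $1-o(1)$.

By Lemmas 4 and 6, the output $I$ on $T_0$ therefore satisfies
$$\Pr[u\in I\text{ and }|I|\le\rho]\ge1-\delta-o(1),$$
uniformly in $u$. These $m$ probabilities sum to at most $\rho$. □

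## 4. CONSTANT FAILURE PROBABILITY

The logarithmic bound of Corollary 10 uses a polynomially small $\delta$. This costs the algorithms of [13] and Section 2 very little, because their sample sizes depend on $m+\ln(1/\delta)$. We now show that constant $\delta$ does not permit ratio $o(\log n)$ either, under a different assumption.

An *$\ell$-junta* is a function $f:\{0,1\}^m\to\{0,1\}$ that depends on at most $\ell$ variables, called *relevant*. The algorithms of [12, 16] learn juntas from uniform random examples in time $m^{\Theta(\ell)}$.

> *Junta Assumption.* There is no constant $C$ such that, for every fixed $\ell$, all $\ell$-juntas can be learned exactly from uniform random examples, with probability $2/3$, in time $O(m^C)$. The hidden constant may depend on $\ell$.

The idea is to hide a few attributes that can split a group of tuples completely among many that split it into only a bounded number of classes.

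### 4.1 Strong and Weak Attributes

To *color a group with parameter $y$*, where $1/y$ is a positive integer, give each tuple an independent uniform color from $1/y$ colors. For $y=0$, give all tuples different colors. A given partition of $t$ tuples into $q$ parts then arises with probability
$$y^{t-q}\prod_{i=1}^{q-1}(1-iy). \tag{4}$$
This holds also at $y=0$, and it is a polynomial in $y$ of degree at most $t-1$.

**LEMMA 12.** *For every $r\geq 1$ there are distributions $\nu,\nu'$ on $\{1,4^{-1},\dots,4^{-(r-1)}\}$ such that every polynomial $Q$ of degree less than $r$ satisfies*
$$\tfrac12Q(0)+\tfrac12\mathrm E_{\nu}[Q]=\mathrm E_{\nu'}[Q].$$

PROOF. Let $y_i=4^{-i}$ for $0\le i<r$. Lagrange interpolation gives
$$Q(0)=\sum_i\lambda_iQ(y_i),\qquad\lambda_i=\prod_{l\ne i}\frac{y_l}{y_l-y_i}.$$
The factors with $l<i$ have product at most $\prod_{h\ge1}(1-4^{-h})^{-1}\le3/2$. Each factor with $l>i$ has absolute value at most $1/3$. Hence $\sum_i|\lambda_i|\le9/4$. Since $\sum_i\lambda_i=1$, the negative coefficients have total absolute value $\kappa\le5/8$.

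Let $\nu$ put mass $|\lambda_i|$ on each $y_i$ with $\lambda_i<0$, and an additional mass $1-\kappa$ on $y_0$. Let $\nu'$ put mass $\lambda_i/2$ on each $y_i$ with $\lambda_i>0$, and an additional mass $(1-\kappa)/2$ on $y_0$. Both have total mass 1, and the required identity is the interpolation formula. □

### 4.2 Hardness Result

**THEOREM 13.** *Fix $\alpha,\epsilon,\delta,\gamma\in(0,1)$. Under the Junta Assumption, no polynomial-time algorithm for $(\epsilon,\delta)$-Distinct Minimum Key reads $n^\alpha$ tuples and has ratio $\rho(n)=o(\log n)$, even on tables with $m\le n^\gamma$.*

PROOF. Suppose that such an algorithm exists, and fix $\ell$. Let $n$ be the least power of two that is at least $m^{1/\gamma}$. Let $g$ be the largest power of two that is at most $n^{(1-\alpha)/2}$. Put $k=\lfloor n^\alpha\rfloor$ and $r=\lceil2/(1-\alpha)\rceil$, and take $\nu,\nu'$ from Lemma 12.

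*Finding a relevant variable.* Let $f$ be a nonconstant $\ell$-junta whose set of relevant variables is $J$. Draw an example $(z,f(z))$, and build a table $T$ with $n/g$ groups of $g$ tuples as follows.

1. For each group, draw examples until one satisfies $f(x)\ne f(z)$. This takes at most $2^\ell$ draws in expectation.
2. For each attribute $j$, color the group with parameter 0 if $x_j\ne z_j$. Otherwise color it with a parameter drawn independently from $\nu$.
3. Let two tuples agree on $j$ exactly when they have the same group and the same color for $j$. Name the classes by random injections as before, and order the tuples at random.

For the analysis, define $T'$ in the same way, except that the parameters of all attributes $j\notin J$ are drawn independently from $\nu'$.

In every group, $x$ differs from $z$ somewhere in $J$. So $J$ is a key of $T'$. On the other hand, a set $I$ disjoint from $J$ with $|I|\le\ell\rho(n)$ has at most
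$$(n/g)\,4^{r|I|}=n^{1-\Omega(1)}$$
classes in $T'$. Thus, for large $m$, the output on $T'$ has size at most $\ell\rho(n)\le\log n$ and meets $J$, with probability at least $1-\delta$.

As in Lemma 6, we may assume that the algorithm reads the first $k$ tuples. The probability that more than $r$ of them come from one group is at most $n(gk/n)^{r+1}=o(1)$. Condition on an ordering for which this does not happen, on $z$, and on the coordinates in $J$ of all the chosen examples.

For $j\notin J$, the events $x_j\ne z_j$ are still independent, across attributes and groups, and each has probability $1/2$. By (4) and Lemma 12, each such attribute partitions the tuples read from each group with the same distribution in $T$ as in $T'$. All the partitions are conditionally independent. So the algorithm's views of $T$ and $T'$ have distance $o(1)$.

Running the algorithm on $T$ therefore yields, with probability at least $(1-\delta)/2$, a list of at most $\log n$ variables that contains a relevant one.

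*Learning the junta.* We use restrictions, as in [12]. A *trial* starts from $J'=\emptyset$ and repeats the following step at most $\ell$ times. Fix the variables of $J'$ to random values, run the procedure above on the restricted function, and add a random member of the list to $J'$. Examples for the restricted function are obtained by rejection sampling, followed by re-randomizing the fixed coordinates. Abandon the trial if the list is empty or too long, or if a step needs more than $n^2$ examples. Record every set $J'$ that occurs, including the empty set.

If $J'\subsetneq J$, some assignment to $J'$ leaves the function nonconstant. A step then adds a member of $J\setminus J'$ with probability $\Omega(2^{-\ell}/\log n)$. Hence $(\log n)^{\ell+1}$ trials record $J$ with probability $1-o(1)$.

Finally, draw $m$ fresh examples. With probability $1-o(1)$, they contain every assignment to $J\cup J'$, for every recorded $J'$. In that case their labels are a function of the variables in $J'$ exactly when $J\subseteq J'$, and any such $J'$ gives the truth table of $f$.

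For fixed $\ell$, the number of trials is $O(m)$. Each takes polynomial time, with an exponent independent of $\ell$. This contradicts the Junta Assumption. □

## 5. RELATED WORK

The problem is due to Motwani and Xu [13], whose error measures follow Kivinen and Mannila [9]. Hildebrant, Le, Ta and Vu [8] improved the sample size for the *separation* version and proved sampling lower bounds for an associated decision problem. Tran [15] studies how many samples are needed to recover all minimal sufficient attribute sets of a decision table. Those lower bounds are information-theoretic. We know of no earlier result in which the efficiently achievable ratio for finding keys is tied to the sample size by matching bounds.

Berman, DasGupta and Kao [1] obtained the optimal ratio $1+\ln n$ for exact test sets. For Boolean attributes, running their algorithm on the sample of [13] already halves the ratio stated there. That guarantee grows with the sample size, whereas the guarantee of Theorem 3 falls. Hardness for exact keys cannot give Corollary 10, since Theorem 3 with $k=n$ gives ratio $O(\log\log n)$ for the same problem.

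Lower bounds for estimating the number of distinct values include those of Charikar et al. [3], Raskhodnikova et al. [18], Valiant and Valiant [17], and Wu and Yang [20]. We take Poisson sampling and moment matching from the last three works. The addition here is to run one such construction for each element of a set cover instance, with a shared background. A single table then imitates $N$ different tables at once.

Extracting a solution of an NP-hard problem from a learning algorithm goes back to Pitt and Valiant [14]. Tradeoffs between time and sample size were obtained from cryptographic assumptions by Decatur, Goldreich and Ron [4], and from NP-hardness by Blanc, Koch, Strassle and Tan [2]. Both papers construct concept classes for the purpose. Daniely, Linial and Shalev-Shwartz [5] proved such a tradeoff for sparse halfspaces under an average-case assumption. Our tradeoff concerns a previously posed optimization problem, rests on a worst-case assumption, and determines the leading constant.

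## 6. CONCLUSIONS AND FUTURE WORK

For fixed $\epsilon$, few attributes, failure probability $1/n$ and $1/2<\alpha<1$, the approximation threshold for polynomial-time algorithms that read $n^\alpha$ tuples is $(1-\alpha)\ln n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Three questions remain. For constant $\delta$, Theorem 13 does not determine the leading constant, and we do not know how to base it on NP-hardness. Our tables use attributes with large domains, so Boolean tables may be easier. Finally, the lower bounds limit the number of tuples read. They do not apply to a streaming algorithm that sees every tuple and stores something other than a sample.

## 7. REFERENCES

[1] P. Berman, B. DasGupta, and M.-Y. Kao. Tight approximability results for test set problems in bioinformatics. *J. Comput. System Sci.*, 2005.

[2] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

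[3] M. Charikar, S. Chaudhuri, R. Motwani, and V. Narasayya. Towards estimation error guarantees for distinct values. In *PODS*, 2000.

[4] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 2000.

[5] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[6] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.

[7] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[8] R. Hildebrant, Q.-T. Le, D.-H. Ta, and H. T. Vu. Towards better bounds for finding quasi-identifiers. In *PODS*, 2023. arXiv:2211.13882.

[9] J. Kivinen and H. Mannila. Approximate inference of functional dependencies from relations. *Theoret. Comput. Sci.*, 1995.

[10] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

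[11] D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing*, 2015.

[12] E. Mossel, R. O'Donnell, and R. Servedio. Learning functions of k relevant variables. *J. Comput. System Sci.*, 2004.

[13] R. Motwani and Y. Xu. Efficient algorithms for masking and finding quasi-identifiers. 2008.

[14] L. Pitt and L. Valiant. Computational limitations on learning from examples. *J. ACM*, 1988.

[15] T. D. Tran. Recovering the reduct family and the core from random samples: minimax rates and an unbounded separation. arXiv:2611.38610, 2026.

[16] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.

[17] G. Valiant and P. Valiant. Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

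[18] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

[19] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

[20] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## 8. APPENDIX

### 8.1 Set Cover with Few Subsets

We prove Lemma 8 by the partition system method of [10, 7, 11], keeping track of the number of subsets.

> *Label Cover.* We are given a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* is the largest fraction of edges that a labeling satisfies.

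By Corollary 1.4 of Dinur and Steurer [6], it is NP-hard to distinguish value 1 from value at most $(\log L)^{-3}$, on instances with $|E|,|\Sigma|\le L$. Edge weights, if present, can be removed. Normalize them to sum to 1, and replace an edge of weight $a$ by $\lfloor2a|E|\rfloor$ copies. This preserves value 1 and at most doubles any value. The loss is harmless, because their result allows any fixed power of the logarithm.

PROOF OF LEMMA 8. Choose integer constants $D\ge2$ and then $t$ such that
$$(1-\eta^2)\frac{D}{D-1}\le1-\frac{\eta^2}2,\qquad\Big(1-\frac{\eta^2}2\Big)(t+2D)\le t-3,\qquad\eta t\ge3 .$$

*Construction.* A *block* is a sequence of edges $(e_1,f_1,\dots,e_D,f_D)$ such that all the $e_i$ have the same right end, and each $f_i$ has the same left end as $e_i$. Each block receives $L^t$ elements. Each element carries an independent uniformly random function $y:\Sigma\to[D]$.

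There is one subset $S(f,\sigma,i)$ for each $f\in E$, $\sigma\in\Sigma$ and $i\in[D]$. It contains an element of a block exactly when $f_i=f$, the value $\pi_{e_i}(\sigma)$ is defined, and $y(\pi_{e_i}(\sigma))=i$. Put $K=D|E|$. We have $L^t\le N\le L^{t+2D}$. For large $L$, there are at most $DL^2\le L^3\le N^\eta$ subsets.

*Value 1.* Fix a labeling that satisfies all edges. For each $f$ and $i$, choose $S(f,\sigma,i)$, where $\sigma$ labels the left end of $f$. Consider an element of a block whose common right end has label $\sigma'$. It is covered by the subset chosen for $(f_i,i)$, where $i=y(\sigma')$.

*Small value.* Put $\rho=(1-\eta)\ln N$. Before drawing the functions $y$, fix a family of at most $\rho K$ triples $(f,\sigma,i)$. Let $\Lambda(f,i)$ be the set of labels that occur in it with $f$ and $i$.

Call a block *light* if
$$\sum_i|\Lambda(f_i,i)|\le h:=(1+\eta)\rho D .$$
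Call it *agreeing* if $\pi_{e_i}(\Lambda(f_i,i))$ meets $\pi_{e_{i'}}(\Lambda(f_{i'},i'))$ for some $i\ne i'$. We claim that some block is light and not agreeing.

Draw a random block as follows. Choose a right vertex with probability proportional to its degree. Choose the $e_i$ independently and uniformly among its edges. Then choose each $f_i$ independently and uniformly among the edges at the left end of $e_i$. Every $e_i$ and every $f_i$ is uniform in $E$. So $\sum_i|\Lambda(f_i,i)|$ has mean at most $\rho D$, and the block is light with probability at least $\eta/2$.

Suppose that all light blocks are agreeing. Then, for some fixed $i\ne i'$, the block is light and agrees at $i,i'$ with probability at least $\eta/(2D^2)$. Label the vertices independently as follows.

- A left vertex picks a random incident edge $f$ and takes a random label from $\Lambda(f,i)$.
- A right vertex picks a random incident edge $e'$, a random edge $f'$ at the left end of $e'$, and a random $\sigma\in\Lambda(f',i')$. It takes the label $\pi_{e'}(\sigma)$.

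Where a choice is undefined, use any label. For a uniformly random edge $e$, the edges $(e,f,e',f')$ obtained from its two ends are distributed as $(e_i,f_i,e_{i'},f_{i'})$. The expected fraction of satisfied edges is therefore at least $\eta/(2D^2h^2)=\Omega(\log^{-2}L)$. For large $L$ this exceeds the value, which proves the claim.

Take a light block that is not agreeing. For each $\sigma'\in\Sigma$, at most one value of $y(\sigma')$ causes an element of this block to be covered. Moreover, at most $h$ labels $\sigma'$ have such a value. Each element is thus uncovered, independently, with probability at least
$$(1-1/D)^h\ge e^{-h/(D-1)}\ge N^{-(1-\eta^2/2)}\ge L^{-(t-3)}.$$
So the family covers the block with probability at most $e^{-L^3}$. A union bound over at most $2^{DL^2}$ families completes the proof. □
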